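# The Gradient Complexity of SVRG and SAGA on Benign Empirical Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some non-convex M-estimators can be computed to any accuracy because the empirical loss inherits a benign landscape from the population loss. For such problems Qu, Li and Xu bounded the gradient complexity of SVRG and SAGA by $O((n+n^{2/3}\kappa^2)\Lambda)$, where $\kappa$ is an effective condition number and $\Lambda=\log(1/\varepsilon)$. They asked whether $\kappa^2$ can be replaced by $\kappa$. We show that it can, and determine how much further the bound can go. For losses with three bounded derivatives and $\kappa\ge\sqrt n$, the worst-case complexity of either method, with the best constant parameters, is
$$\kappa\cdot\min\{\kappa\Lambda,\ (n\Lambda)^{2/3}+n^{3/5}\Lambda\}$$
up to a factor $(\log n)^{1/5}$ on the last term, provided $\kappa,\Lambda\le\exp(n^{1/1000})$. In particular, the critical step size is about $n^{-3/5}$, polynomially larger than the classical $n^{-2/3}$. Above it, a five-dimensional example turns gradient noise into motion, which in turn regenerates the noise.

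## 1 Introduction

Non-convex minimization is intractable in general, yet many non-convex estimators are easy to compute. A common explanation is that the population loss has no spurious stationary points, and that with enough data the empirical loss
$$R_n(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta)$$
resembles it. Mei, Bai and Montanari [2] made this precise for two examples.

One is binary classification, where $\ell_i$ is the squared difference between a label and a sigmoid of $\langle\theta,x_i\rangle$. The other is robust regression, where $\ell_i$ is a robust loss, such as Tukey's, of the residual $y_i-\langle\theta,x_i\rangle$. In both, the losses have three bounded derivatives. Also, the population loss $R$ satisfies $\langle\nabla R(\theta),\theta-\theta^*\rangle\ge\mu_0\|\theta-\theta^*\|^2$ on a ball, where $\theta^*$ is the true parameter.

Qu, Li and Xu [1] used this landscape to analyze SVRG [3] and SAGA [4]. With $L$ the smoothness of the losses and $\kappa=L/\mu_0$, their gradient complexity is $O((n+n^{2/3}\kappa^2)\log(1/\varepsilon))$. They left open whether the dependence on $\kappa$ can be linear. This paper finds the best bound that the landscape and the three bounded derivatives can give for these two methods.

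**Summary of contribution.** Write $\Lambda=\log(1/\varepsilon)$.

- We prove the bound $O((n+n^{2/3}\kappa)\Lambda)$ requested in [1]. We then improve it to the expression in the abstract, by showing that both methods remain stable up to step size $n^{-3/5}(\log n)^{-1/5}$.
- We prove a matching lower bound for every step size, minibatch size and epoch length. It rests on two examples. A *motor* shows that the step size cannot exceed $n^{-3/5}$. A long *valley* accounts for the term $(n\Lambda)^{2/3}$.
- Under the Polyak–Łojasiewicz (PL) condition and the same regularity, the known factor $n^{2/3}$ improves to $n^{3/5}(\log n)^{1/5}$. The exponent $3/5$ is again optimal for these methods.

## Related work

The step size $n^{-2/3}$ for non-convex SVRG and SAGA comes from [5, 6, 7], and the PL rates come from [5, 6]. The factor $n^{2/3}$ persists in the analysis of SVRG with Lipschitz Hessians [8]. For a strongly convex average of non-convex losses, the complexity $O((n+\kappa^2)\Lambda)$ is attainable [9], and SVRG attains $O((n+\sqrt n\kappa)\Lambda)$ [10]. Our lower bound shows that the latter guarantee does not extend to benign landscapes.

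The landscape condition is also called the restricted secant inequality. With full, Lipschitz gradients, a dependence on $\kappa$ that is linear up to logarithms is known [11, 12]. If smoothness is weakened to an upper error bound, $\kappa^2$ is optimal for the first-order methods studied in [13].

Lower bounds against all algorithms answer a different question. Under the PL condition the optimal factor is $\sqrt n$, attained by PAGE [14, 15, 16]. For finding local minima with Lipschitz Hessians, see [17]. Such bounds cannot detect the exponents $2/3$ and $3/5$, which belong to SVRG and SAGA themselves.

Several ideas in our proofs have earlier sources. Fang, Lin and Zhang [18] split SGD along the positive and negative eigenspaces of a Lipschitz Hessian to justify larger steps. The logarithm in our upper bound is the one in Kato's estimate for the matrix absolute value [19]. Turning noise into directed motion is the principle of Brownian ratchets [20]. Noise-induced drift of SGD is studied in [21, 22], and [22] includes a rotating example. In our motor the motion must also generate its own noise and survive every refresh of the stored gradients. The valley is in the spirit of Whitney's function that varies along a critical arc [23].

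## 2 Problem setup and Assumption

We minimize $F=R_n+P$ on $\mathbb R^p$. Here $P$ is a known convex penalty, possibly zero, which takes the place of the ball constraint in [1]. Norms are Euclidean or operator norms. Unless stated otherwise, $c,C,n_0$ are positive absolute constants whose values may change.

**Assumption 1.** $\|\nabla^j\ell_i\|\le1$ for $j=1,2,3$ and all $i$, and $\|\nabla^jF\|\le1$ for $j=2,3$.

**Assumption 2.** There is a point $\hat\theta$ with $\langle\nabla F(\theta),\theta-\hat\theta\rangle\ge\kappa^{-1}\|\theta-\hat\theta\|^2$ for all $\theta$.

Under Assumption 2, $\hat\theta$ is the global minimizer and the only stationary point. Let $\mathcal P(n,\kappa)$ be the class of problems that satisfy both assumptions and start from a point with $\|\theta_0-\hat\theta\|\le1$.

Appendix E shows that both models of [1] satisfy the two assumptions, with $\kappa=O(L/\mu_0)$ and the same minimizer, after adding a penalty and rescaling.

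## 3 Algorithm and Analysis

Both methods keep a table of points $\alpha_1^k,\dots,\alpha_n^k$, all initially equal to $\theta_0$. At step $k$ they draw a list $I_k$ of $b\le n$ independent uniform indices and set
$$\theta_{k+1}=\theta_k-\eta\Big(\nabla P(\theta_k)+\frac1b\sum_{i\in I_k}G_{k,i}+\frac1n\sum_{i=1}^n\nabla\ell_i(\alpha_i^k)\Big),\qquad G_{k,i}=\nabla\ell_i(\theta_k)-\nabla\ell_i(\alpha_i^k).$$

- **SVRG** with epoch length $m$ uses $\alpha_i^k=\theta_{m\lfloor k/m\rfloor}$.
- **SAGA**, in the form used in [1, 6], draws a second independent list of $b$ indices and overwrites those entries with $\theta_k$. For SAGA we put $m=\lfloor n/b\rfloor$.

A *tuning* is a choice of the constants $\eta$, $b$ and, for SVRG, $m$. The *cost* of $\theta_k$ is $k(b+n/m)$. Up to constant factors and the initial pass, this is the number of gradient evaluations. We write
$$\tau=\eta/b,\qquad M=\eta m.$$

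### 3.1 Theoretical results

Every statement below holds for each of the two methods.

**Theorem 1 (Gradient complexity).** *Let $n\ge n_0$, $\kappa\ge\sqrt n$, $\varepsilon\le1/10$, and*
$$N^*=\kappa\cdot\min\{\kappa\Lambda,\ (n\Lambda)^{2/3}+n^{3/5}\Lambda\}.$$

*(a) There is a tuning such that, on every problem in $\mathcal P(n,\kappa)$, with probability at least $0.9$, all iterates of cost at least $C(\log n)^{1/5}N^*$ satisfy $\|\theta_k-\hat\theta\|^2\le\varepsilon$. The logarithm is needed only on the term $n^{3/5}\Lambda$.*

*(b) Suppose $\kappa,\Lambda\le\exp(n^{1/1000})$. For every tuning there is a problem in $\mathcal P(n,\kappa)$, of dimension $O(\log\kappa)$, on which, with probability at least $0.99$, all iterates of cost at most $cN^*$ satisfy $\|\theta_k-\hat\theta\|^2>\varepsilon$.*

The exponent $3/5$ comes from a stability threshold.

**Theorem 2 (Critical step size).** *Let $n\ge n_0$, $m=\lfloor n/b\rfloor$ and $\eta\le1/4$.*

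*(a) Let Assumption 1 hold and $n^{-2/3}\le\tau\le\tau_*:=c\,n^{-3/5}(\log n)^{-1/5}$. If $F$ is bounded below, then $\nabla F(\theta_k)\to0$ almost surely. If Assumption 2 holds, then from any starting point*
$$\mathbb E\|\theta_k-\hat\theta\|^2\le CQ\,e^{-ckq/Q}\|\theta_0-\hat\theta\|^2,\qquad Q=n^2\tau^3,\quad q=\min\{\eta/\kappa,\,1/m\}.$$

*(b) If $\tau\ge Cn^{-3/5}$, there is a five-dimensional problem in $\mathcal P(n,Cn^{3/5})$ on which, with probability at least $0.99$, $\|\theta_k-\hat\theta\|\ge1/3$ for all $k\le\exp(n^{1/15})$.*

**Corollary 3 (PL condition).** *Let $n\ge n_0$ and $\varepsilon\le1/n$. Consider problems satisfying Assumption 1 and $\|\nabla F\|^2\ge2(F-\inf F)/\kappa'$. Cost $O((n+\kappa'n^{3/5}(\log n)^{1/5})\Lambda)$ suffices to reduce the expected optimality gap by the factor $\varepsilon$. If $\kappa'\ge Cn$ and $\kappa',\Lambda\le\exp(n^{1/1000})$, every tuning needs cost $\Omega(\kappa'n^{3/5}\Lambda)$ on some such problem.*

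We comment on the meaning and scope of these results.

- Theorem 2(a) with $\tau=n^{-2/3}$ gives cost $O((n+n^{2/3}\kappa)\Lambda)$, which answers the question in [1]. By Theorem 1, this is optimal for constant $\varepsilon$ and $\kappa\ge n^{2/3}$. It is not optimal as $\Lambda$ grows.
- The term $n^{3/5}\Lambda$ exceeds $(n\Lambda)^{2/3}$ only when $\Lambda>n^{1/5}$. In Theorem 2 and Corollary 3 the exponent $3/5$ requires no such extreme accuracy.
- Both examples are strongly convex near $\hat\theta$ and satisfy $n\gg p\log n$. They are not generalized linear models, so an analysis that uses that additional structure could do better on the two models themselves.
- The lower bounds concern the iterates of one run with constant parameters. This includes the subroutine that the algorithms of [1] call repeatedly. We make no claim about varying step sizes or arbitrary restart rules.

## 4 Roadmap of the proof

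This section gives intuition only. The proofs are in the appendix.

Measure time by $\eta k$. The table is about $M$ time units old. If the iterate moves a distance $D$ in that time, the noise has variance about $\tau D^2$ per unit time. Noise in a direction of curvature $\lambda$ raises $F$ at rate $\lambda\tau D^2$, while motion at speed $D/M$ lowers it at rate $D^2/M^2$. The motion can therefore sustain itself only if $\lambda M^2\tau\gtrsim1$.

The classical analysis takes $\lambda=1$. With $M=n\tau$ this gives the threshold $n^{-2/3}$. However, energy stored in a quadratic well produces no directed motion. For that, the curvature must change across the width $\sqrt{\tau/\lambda}$ of the fluctuations. A bounded third derivative then forces $\lambda\lesssim\tau^{1/3}$, and the threshold becomes $n^{-3/5}$.

Appendix A makes this precise with a potential that is charged $\lambda$, rather than $1$, per unit of noise. Appendix B builds a motor that attains the threshold.

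Below the threshold, motion can still be paid for by the initial value of $F$. In the valley of Appendix C the iterate slides just fast enough for the resulting noise to cancel the pull towards $\hat\theta$. This lasts for time $\kappa M^2\tau$. Appendix D combines the two examples with a slow quadratic.

## 5 Conclusion and future work

We have determined the worst-case complexity of SVRG and SAGA on benign landscapes with three bounded derivatives, up to a factor $(\log n)^{1/5}$. We do not know whether that factor can be removed. The constants in our examples are very large, and we do not claim that the examples are visible at practical sample sizes. It is also open whether more bounded derivatives move the critical step size towards $n^{-1/2}$.

# Appendix

Let $\mathbb E_k$ be expectation given everything before the draws of step $k$. The iteration can be written
$$\theta_{k+1}=\theta_k-\eta\nabla F(\theta_k)+\zeta_k,$$
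where $\zeta_k$ is a sum of $b$ conditionally independent centered vectors. Let $\operatorname{Var}_i$ denote mean squared deviation over a uniform index $i$. Expanding the second and fourth moments gives
$$s_k:=\mathbb E_k\|\zeta_k\|^2=\eta\tau\operatorname{Var}_i(G_{k,i}),\qquad \mathbb E_k\|\zeta_k\|^4\le C\eta\tau\,s_k\max_i\|G_{k,i}\|^2.\tag{1}$$
Other notation is local to each appendix.

## A Upper bounds

Assumption 1 holds throughout this appendix. We first control the table in terms of a reference sequence whose steps contain no fresh noise.

**Lemma 4.** *Let $u_k,d_k,\mathcal E_k$ be known before the draws of step $k$, with*
$$u_{k+1}=u_k-\eta d_k,\qquad\|\theta_k-u_k\|^2\le2\mathcal E_k,\qquad\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k+s_k.$$
*Then there is an adapted $\Theta_k\ge0$ with $\Theta_0\le2\|u_0-\theta_0\|^2$, $s_k\le4\eta\tau(\Theta_k+\mathcal E_k)$, and*
$$\mathbb E_k\Theta_{k+1}\le\Big(1-\frac1{8m}\Big)\Theta_k+C\Big(\frac{\mathcal E_k}m+m\eta^2\|d_k\|^2+s_k\Big).$$

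*Proof.* Let $D_k=\frac1n\sum_i\|u_k-\alpha_i^k\|^2$. Since $\|G_{k,i}\|\le\|\theta_k-\alpha_i^k\|$, we have $s_k\le\eta\tau(2D_k+4\mathcal E_k)$. Young's inequality gives
$$D_k^+:=\frac1n\sum_i\|u_{k+1}-\alpha_i^k\|^2\le\Big(1+\frac1{8m}\Big)D_k+9m\eta^2\|d_k\|^2.$$

In SAGA each entry is overwritten with probability $p_0=1-(1-1/n)^b\in[\frac1{3m},\frac1m]$. Take $\Theta_k=D_k$. The claim follows from
$$\mathbb E_kD_{k+1}=(1-p_0)D_k^++p_0\|u_{k+1}-\theta_k\|^2.$$

In SVRG put $j=k\bmod m$ and $\Theta_k=(2-\frac jm)D_k+\frac{4j}m\mathcal E_k$. Then
$$\Theta_{k+1}\le\Big(2-\frac{j+1}m\Big)D_k^++\frac{4(j+1)}m\mathcal E_{k+1}.$$
This also holds at a refresh, where $\Theta_{k+1}=2\|u_{k+1}-\theta_{k+1}\|^2\le4\mathcal E_{k+1}$. Hence
$$\mathbb E_k\Theta_{k+1}\le\Theta_k-\frac{3D_k}{4m}+18m\eta^2\|d_k\|^2+\frac{4\mathcal E_k}m+4s_k.$$
Finally use $D_k\ge\Theta_k/2-2\mathcal E_k$. ∎

The next lemma is the main step. Its point is the small coefficient $\lambda$ in front of the variance.

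**Lemma 5.** *Let $\eta\le1/4$, $\lambda\in(0,1]$ and $H=\log(4/\lambda)$, and suppose $H^2\tau\le\lambda^3$. There are sequences as in Lemma 4 with $u_0=\theta_0$, and adapted $w_k,\Phi_k$ with $\|w_k-\theta_k\|^2\le\mathcal E_k\le\Phi_k/\lambda$ and $\Phi_0=0$, such that*
$$\mathbb E_k[F(w_{k+1})+\Phi_{k+1}]\le F(w_k)+\Phi_k-c\eta\big(\|\nabla F(w_k)\|^2+\|d_k\|^2+\lambda\Phi_k\big)+C\lambda s_k.$$

*Proof.* **The sequences.** Let $A_k=\nabla^2F(u_k)$, and let $\Pi_k$ project onto the span of its eigenvectors with positive eigenvalues. Starting from $N_0=N_0'=0$, define
$$N_{k+1}=\big((1-\eta\lambda)I-\eta|A_k|\big)N_k+\Pi_k\zeta_k,\qquad N'_{k+1}=(1-\eta\lambda)N'_k+(I-\Pi_k)\zeta_k,$$
$$w_k=\theta_k-N_k,\qquad u_k=w_k-N_k',\qquad\mathcal E_k=\|N_k\|^2+\|N_k'\|^2.$$
Drop the index $k$ and put $g=\nabla F(\theta)-(|A|+\lambda I)N$. Then
$$w_{k+1}=w-\eta g+(I-\Pi)\zeta,\qquad d=g-\lambda N'.$$

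By (1), $s\le4\eta\tau\le\tau$ and $\mathbb E_k\|\zeta\|^4\le C\eta\tau s$. Hence $\mathbb E_k\|\zeta\|^3\le C\sqrt\tau\,s$.

The noise in the pair $(N,N')$ has norm $\|\zeta\|$. For a fixed vector $x$ and a centered $\xi$, we have $\mathbb E\|x+\xi\|^4\le\|x\|^4+8\|x\|^2\mathbb E\|\xi\|^2+3\mathbb E\|\xi\|^4$. Therefore
$$\mathbb E_k\mathcal E_{k+1}\le(1-\eta\lambda)\mathcal E+s,\qquad \mathbb E_k\mathcal E_{k+1}^2\le(1-\eta\lambda)\mathcal E^2+C\eta\tau(\mathcal E+s).\tag{2}$$

**Descent along $w_k$.** Put $A^-=|A|-A$. The Hessian is $1$-Lipschitz, so
$$\|\nabla F(\theta)-\nabla F(w)-AN\|\le(\|N'\|+\|N\|/2)\|N\|\le\mathcal E.$$
Thus $\|g-\nabla F(w)\|\le\|A^-N\|+\lambda\|N\|+\mathcal E$. Smoothness gives
$$F(w-\eta g)\le F(w)-\tfrac\eta2\|\nabla F(w)\|^2-\tfrac{3\eta}8\|g\|^2+\tfrac\eta2\|g-\nabla F(w)\|^2.$$

The remaining increment $(I-\Pi)\zeta$ is centered and lies in the subspace where $A\preceq0$. The Hessian at $w-\eta g$ differs from $A$ by at most $\sqrt{\mathcal E}+\eta\|g\|$. By Taylor's formula, this increment raises $F$ in expectation by at most
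$$\tfrac12(\sqrt{\mathcal E}+\eta\|g\|)s+C\sqrt\tau\,s\le\tfrac\eta8\|g\|^2+C\eta\lambda^2\mathcal E+C\lambda s.$$
Here we used $\sqrt{\mathcal E}\le\lambda+\mathcal E/\lambda$ and $s\le4\eta\lambda^3$. Since $\|g\|^2\ge\frac12\|d\|^2-\lambda^2\mathcal E$, we obtain
$$\mathbb E_kF(w_{k+1})\le F(w)-\tfrac\eta2\|\nabla F(w)\|^2-\tfrac\eta8\|d\|^2+C\eta\big(\|A^-N\|^2+\mathcal E^2+\lambda^2\mathcal E\big)+C\lambda s.\tag{3}$$

**Paying for $\|A^-N\|^2$.** For symmetric $A$ define
$$K(A)=\frac2\pi\int_\lambda^\infty A^2(A^2+x^2I)^{-1}dx+\lambda I-A.$$
With lower limit $0$, the first term would equal $|A|$. So $K(A)$ commutes with $A$ and $A^-\preceq K(A)\preceq A^-+\lambda I$.

For symmetric $A,B$ of norm at most $1$, the two integrands differ by
$$x^2(A^2+x^2I)^{-1}\big(A(A-B)+(A-B)B\big)(B^2+x^2I)^{-1}.$$
This has norm at most $\min\{1/x,2/x^2\}\|A-B\|$. Integration gives $\|K(A)-K(B)\|\le CH\|A-B\|$.

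Put $\mathcal K_k=\langle N_k,K(A_k)N_k\rangle\ge0$. We have $0\preceq(1-\eta\lambda)I-\eta|A|\preceq I$, and
$$K(A)|A|\succeq\tfrac12(A^-)^2,\qquad \Pi K(A)\Pi\preceq\lambda I,\qquad \|A_{k+1}-A\|\le\eta\|d\|.$$
It follows that
$$\mathbb E_k\mathcal K_{k+1}\le(1-\eta\lambda)\mathcal K-\tfrac\eta2\|A^-N\|^2+\lambda s+CH\eta\|d\|(\mathcal E+s).\tag{4}$$

**The potential.** Set $\Phi=C_1\mathcal K+C_2H^2\mathcal E^2/\lambda+C_3\lambda\mathcal E$, and add the corresponding multiples of (2) and (4) to (3).

First choose $C_1$ to cancel the term $\|A^-N\|^2$. The last term of (4) then contributes at most $\frac\eta{16}\|d\|^2+C\eta H^2(\mathcal E^2+s^2)$, and $H^2s^2\le\lambda s$.

Next choose $C_2$ so that half of the decrease $C_2\eta H^2\mathcal E^2$ absorbs all terms in $\mathcal E^2$. This adds an error of at most $C\eta\lambda^2(\mathcal E+s)$.

Finally choose $C_3\ge1$ so that half of the decrease $C_3\eta\lambda^2\mathcal E$ absorbs all terms in $\mathcal E$. A decrease of at least $\frac12\eta\lambda\Phi$ remains. ∎

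**Proof of Theorem 2(a).** Normalize $\inf F=0$. We have $n\tau/2\le M\le n\tau$ and $Q\ge1$. Put $\lambda=c_1/Q$, with $c_1$ a small constant fixed below. Since $\lambda^3/\tau=c_1^3/(n^6\tau^{10})$, Lemma 5 applies when the constant in $\tau_*$ is small enough. For $n\ge n_0$ we also have $M\lambda\ge1$, and hence $M\ge Q$.

Let $\Xi_k=\Phi_k+c_2\Theta_k/M$ and $\Psi_k=F(w_k)+\Xi_k$. Add $c_2/M$ times the recursion of Lemma 4 to that of Lemma 5. The new error terms are at most
$$Cc_2(\eta\lambda\Phi_k+\eta\|d_k\|^2+\lambda s_k).$$
The first two are absorbed when $c_2$ is a small constant, independent of $c_1$. Since $\eta\lambda\ge1/m$, a decrease $c\,\Xi_k/m$ remains. Also $\mathcal E_k\le M\Phi_k$, so
$$s_k\le C\eta\tau M\,\Xi_k\le CQ\,\Xi_k/m.\tag{5}$$
For small $c_1$ the term $C\lambda s_k$ is therefore absorbed as well:
$$\mathbb E_k\Psi_{k+1}\le\Psi_k-c\eta\|\nabla F(w_k)\|^2-c\,\Xi_k/m,\qquad\Psi_0=F(\theta_0).\tag{6}$$

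By (5) and (6), $\sum_k\mathbb Es_k<\infty$. Smoothness gives
$$\mathbb E_kF(\theta_{k+1})\le F(\theta_k)-\tfrac\eta2\|\nabla F(\theta_k)\|^2+\tfrac12s_k.\tag{7}$$
Hence $\sum_k\mathbb E\|\nabla F(\theta_k)\|^2<\infty$, which proves the first claim.

Now let Assumption 2 hold with $\hat\theta=0$. Then
$$\mathbb E_k\|\theta_{k+1}\|^2\le(1-2\eta/\kappa)\|\theta_k\|^2+\eta^2\|\nabla F(\theta_k)\|^2+s_k.\tag{8}$$
For a large constant $C_4$ define
$$\mathcal V_k=\|\theta_k\|^2+2\eta F(\theta_k)+C_4Q\Psi_k,\qquad \mathcal W_k=\|\theta_k\|^2+Q\,\Xi_k+Q^2\|\nabla F(w_k)\|^2.$$
Combining (5)–(8), and using $\eta/q\ge M\ge Q$, gives
$$\mathbb E_k\mathcal V_{k+1}\le\mathcal V_k-cq\,\mathcal W_k.\tag{9}$$
Since $\mathcal E_k\le CQ\,\Xi_k$, we have $2F(w_k)\le\|w_k\|^2\le C\mathcal W_k$. Therefore $\mathcal V_k\le CQ\mathcal W_k$. Together with $\mathcal V_0\le CQ\|\theta_0\|^2$, this proves the rate. ∎

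**Proof of Theorem 1(a).** Take $b=1$ and $m=n$. We give one step size for each branch of the minimum in $N^*$.

*The second branch.* Let $\eta=\tau=\min\{(\Lambda/n^2)^{1/3},\tau_*\}$, so that $1\le Q\le\Lambda$. The trapezoid rule on the segment from $0$ to $w$ gives
$$F(w)\le\tfrac12\langle\nabla F(w),w\rangle+\tfrac1{12}\|w\|^3.$$
Hence $\mathcal V_k\le C(\mathcal W_k+Q\mathcal W_k^{3/2})$, and so $\mathcal W_k\ge c\min\{\mathcal V_k,(\mathcal V_k/Q)^{2/3}\}$.

The function $\varphi(v)=\log(v+\varepsilon/20)+3Q^{2/3}v^{1/3}$ is concave and increasing. By (9), whenever $\mathcal V_k>\varepsilon/20$,
$$\mathbb E_k\varphi(\mathcal V_{k+1})\le\varphi(\mathcal V_k)-cq\,\mathcal W_k\varphi'(\mathcal V_k)\le\varphi(\mathcal V_k)-cq.$$
Since $\mathcal V_0\le CQ$, the first step with $\mathcal V_k\le\varepsilon/20$ has expectation at most $C(\Lambda+Q)/q$.

By Markov's inequality, this step comes before $C\Lambda/q$ with probability at least $0.95$. By the maximal inequality for nonnegative supermartingales, $\mathcal V_k$ exceeds $\varepsilon$ afterwards with probability at most $0.05$. The cost is $C\Lambda(n+\kappa/\tau)$, as claimed.

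*The first branch.* This is the standard argument, as in [9]. Take $\eta=c/\kappa$, so that $n\eta^2\le c^2$. By (8), $\mathcal E_k=\|\theta_k\|^2$ satisfies $\mathbb E_k\mathcal E_{k+1}\le(1-\eta/\kappa)\mathcal E_k+s_k$.

Apply Lemma 4 with $u_k=d_k=0$, and put $\mathcal V_k=\mathcal E_k+64n\eta^2\Theta_k$. For small $c$,
$$\mathbb E_k\mathcal V_{k+1}\le\mathcal V_k-(\eta/\kappa-C\eta^2)\mathcal E_k-2\eta^2\Theta_k\le(1-c'/\kappa^2)\mathcal V_k,$$
with $c'>0$ an absolute constant. The maximal inequality gives cost $C\kappa^2\Lambda$. ∎

## B The motor

Two observations are used in both examples.

**Rescaling.** It suffices to build problems with derivative bounds $C$, with $\hat\theta=0$ and $\|\theta_0\|\le3$, on which $\|\theta_k\|\ge1$. We may also assume that $\eta$ is below any fixed constant $\eta_0$, rather than below $2$. Indeed, replace each function $f(\theta)$ by $f(3\theta)/L_0$ for a large constant $L_0$. Running with step $\eta$ on the new problem is the same as running with step $9\eta/L_0$ on the old one. So $\tau,M,\kappa$ change only by constant factors.

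**Paired losses.** We take $\ell_i=R_n+e_ih$, where $e_{2j-1}=1$, $e_{2j}=-1$ for $j\le n/2$, and $e_n=0$ if $n$ is odd. Let $y$ be a block of coordinates and $G^y_{k,i}$ the corresponding part of $G_{k,i}$.

**Lemma 6.** *Let $n\ge4$. On every trajectory, among any four consecutive windows of $w\le m/4$ steps, there is one window and a vector $\bar x$ such that, throughout that window,*
$$\operatorname{Var}_i(G^y_{k,i})\ge\tfrac14\|\nabla_yh(\theta_k)-\bar x\|^2.$$

*Proof.* Either method makes at most $n$ overwrites in $m$ consecutive steps. So some window has at most $n/4$ overwrites, and at least $n/8$ pairs $(2j-1,2j)$ are untouched in it. For such a pair,
$$G^y_{k,2j-1}-G^y_{k,2j}=2(\nabla_yh(\theta_k)-x_j),$$
with $x_j$ independent of $k$. The pair contributes at least $\frac2n\|\nabla_yh(\theta_k)-x_j\|^2$ to the variance. Take $\bar x$ to be the mean of the $x_j$ and use convexity. ∎

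**Proposition 7.** *Let $n\ge4$ and $\eta\le2$. Suppose $0<a\le c$, $a^3\le c\tau$ and $a^2M\ge C$. There is a five-dimensional problem in $\mathcal P(n,Ca^{-3})$, with $\|\nabla^2F\|\le Ca$, on which, with probability at least $0.99$, $\|\theta_k-\hat\theta\|\ge1/3$ for all $k\le\exp(a^{-1/3})$.*

*Proof.* Let $\nu\le1/2$ be an absolute constant, fixed in Step 5. Constants in Steps 1–4 do not depend on it. After rescaling and rounding $a$ down, we may assume
$$\eta\le1,\qquad 1/a\in\mathbb N,\qquad a^3\le\tau,\qquad a^2M\ge1/\nu.$$
The notation $o(\cdot)$ refers to $a\to0$ with $\nu$ fixed, uniformly in everything else.

**Step 1: construction.** Write $\theta=(z_1,z_2,y)\in\mathbb C\times\mathbb C\times\mathbb R$, with $z_1=\rho_1e^{\mathrm i\psi}$ and $z_2=\rho_2e^{\mathrm i\phi}$. Put
$$\delta=\psi-\phi,\qquad X=\psi/a,\qquad Y=y/a,\qquad x=\rho_2\cos\phi.$$
Fix smooth functions of one variable as follows.

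- $\omega$ is nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.
- $\Omega$ is nondecreasing, zero on $(-\infty,\frac12]$ and constant on $[3,\infty)$, with $\Omega'=1$ on $[1,2]$.
- $S\ge0$ is $2\pi$-periodic, with $S'=1$ on $[0,5]$.
- $\chi$ is $2\pi$-periodic with values in $[0,1]$, equal to $1$ on $[0,3]$ and to $0$ on $[4,5]$.
- $W_0\ge0$ is $2\pi$-periodic, with $W_0'=-1$ outside $(1,2)+2\pi\mathbb Z$.
- $\iota$ is compactly supported, with $\iota(t)=t$ on $[-5,5]$.

Let $W(X,Y)=\omega(Y)W_0(X-\pi)+(1-\omega(Y))W_0(X)$. Reading $X$ modulo $2\pi$, we have
$$\partial_XW=-1\quad\text{if}\quad\begin{cases}X\in[0,\pi]\text{ and }Y\ge1,\text{ or}\\ X\in[\pi,2\pi]\text{ and }Y\le-1,\text{ or}\\ \operatorname{dist}(X,\pi\mathbb Z)\le1.\end{cases}\tag{10}$$

With a large constant $\beta\ge2$ and $\sigma=\sqrt{a^3/\tau}\in[a^{3/2},1]$, define
$$R_n=a^3\beta\sqrt{1+Y^2}-a^3\omega(Y)\big(\Omega(\rho_1)+\Omega(\rho_2)\big)+\omega(\rho_1)\omega(\rho_2)\big[\nu a^2S(\delta)+a^3\chi(\delta)W(X,Y)\big],$$
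$$P=\tfrac12\nu a^3\|\theta\|^2,\qquad h=\sigma\,\iota(x)\iota(y).$$
Start at $\rho_1=\rho_2=2$, $\psi=3$, $\phi=0$, $y=0$.

The term $S$ acts as a spring that pulls $\phi$ forward, even just after a refresh, when the noise is absent. The motion of $\phi$ creates noise in $y$. Through $W$, that noise advances $\psi$ and rewinds the spring. Through $\Omega$, it keeps the radii from shrinking.

These functions are smooth on $\mathbb R^5$, because $1/a$ is an integer and the cutoffs vanish near $z_l=0$. We have $\|\nabla^jR_n\|\le Ca^{3-j}$ and $\|\nabla^jh\|\le C$ for $j=1,2,3$.

Angles are constant along rays, and the square bracket is nonnegative. So, for large $\beta$,
$$\langle\nabla R_n,\theta\rangle\ge a^3\Big(\frac{\beta Y^2}{\sqrt{1+Y^2}}-C\,\mathbf 1\{Y\ge\tfrac12\}\Big)\ge0.$$
Thus Assumption 2 holds with $\hat\theta=0$ and $\kappa^{-1}=\nu a^3$.

**Step 2: equations of motion.** Lift the angles to $\mathbb R$ along the trajectory. Let $k_*$ be the first step outside the region
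$$1\le\rho_1,\rho_2\le4,\qquad0\le\delta\le5,\qquad|Y|\le a^{-1/2}.$$
It suffices to show that $k_*>K:=\exp(a^{-1/3})$ with probability $1-o(1)$.

In the region, the vector field $-\nabla F/a$ gives the velocities
$$\dot\phi=a\nu/\rho_2^2+O(a^2),\qquad \dot\rho_l=a^2\big(\omega(Y)\Omega'(\rho_l)-\nu\rho_l\big),\qquad \dot X=U+O(a),\qquad\dot Y=D,$$
where
$$U=-\frac{\nu+\chi(\delta)\partial_XW}{\rho_1^2},\qquad D=-\frac{\beta Y}{\sqrt{1+Y^2}}+\omega'(Y)\big(\Omega(\rho_1)+\Omega(\rho_2)\big)-\chi(\delta)\partial_YW-\nu a^2Y.$$
We have $|U|,|D|\le C$, and $D\operatorname{sign}Y\le-1$ when $|Y|\ge1$. If $\delta\le3$, then $U\ge1/32$ in each case of (10).

Before $k_*$ all table points lie in the region. So the $z$-part of $G_{k,i}$ has norm at most $C\sigma\sqrt a$, and its $y$-part at most $C\sigma$. In particular each $z$-step is surely $O(\sqrt a)$, and the lifts are well defined.

Put $\gamma=\eta a\le a$ and $V_k=\sigma^{-2}\operatorname{Var}_i(G^y_{k,i})\le C$. Since $\eta\sigma/\sqrt b=a\sqrt\gamma$, the one-step increments satisfy
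$$\mathbb E_k\|\Delta z\|^2\le C\gamma a^3,\quad \mathbb E_k(\Delta X)^2\le C\gamma a,\quad \mathbb E_k(\Delta Y)^2=\gamma V_k+O(\gamma^2),\quad\mathbb E_k|\Delta Y|^3\le C\gamma^{3/2}.$$

Let $f(X,Y)$ have bounded derivatives of orders one to three. Taylor's formula gives
$$\mathbb E_k\Delta f=\gamma\mathcal Lf+O(\gamma\sqrt a),\qquad \mathcal Lf:=U\partial_Xf+D\partial_Yf+\tfrac12V_k\partial_Y^2f.$$
Likewise, $\mathbb E_k\Delta\phi$ and $\mathbb E_k\Delta\rho_l$ equal $\gamma$ times their velocities, up to $O(\gamma a^3)$.

Call $t=\gamma(k-j)$ the *duration* of steps $j,\dots,k-1$. Changing one sampled index changes the next value of $f$ by at most $C\sqrt{\gamma/b}$. It changes the next $\phi$ or $\rho_l$ by at most $Ca^{3/2}\sqrt{\gamma/b}$.

Apply the Azuma–Hoeffding inequality to the individual draws, stopping at $k_*$. Except with probability $C\exp(-ca^{-2/5})$, the martingale part over these steps is at most $a^{-1/5}\sqrt t$ for $f$, and at most $a^{13/10}\sqrt t$ for $\phi$ and $\rho_l$.

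Take a union bound over $j<k\le K$ and over the finitely many functions $f$ used below. With probability $1-o(1)$, for all $j<k\le\min\{k_*,K\}$,
$$f_k-f_j=\gamma\sum\mathcal Lf+o(t+a^{-1/2}),\tag{11}$$
$$\phi_k-\phi_j=\gamma\sum a\nu/\rho_2^2+o(1+at),\tag{12}$$
$$\rho_{l,k}-\rho_{l,j}=\gamma\sum a^2\big(\omega(Y)\Omega'(\rho_l)-\nu\rho_l\big)+o(1+a^2t).\tag{13}$$
The sums run over steps $j,\dots,k-1$. The rest of the proof is deterministic on this event.

If $Y_k>1$, apply (11) to $f=Y$ from the last step with $Y\le1$. This gives
$$Y_k\le C-t+o(t+a^{-1/2})<a^{-1/2}.$$
The negative side is symmetric. So the constraint on $Y$ is not violated at $k_*$.

**Step 3: the noise is often large.** Use windows of $w=\lfloor1/(100\nu a\gamma)\rfloor$ steps. Their duration is $T=(1-o(1))/(100\nu a)$, and $4w\le m$ because $a^2M\ge1/\nu$.

Consider a window supplied by Lemma 6. In it $V_k\ge\frac14(x_k-\bar x)^2$ for some number $\bar x$. By (12), $\phi$ advances by at least $1/2000$, in steps of size $o(1)$. By (13), $\rho_2$ changes by $o(1)$.

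So $x=\rho_2\cos\phi$ varies by at least $4c_1$, for an absolute constant $c_1>0$. At some step, therefore, $|x-\bar x|\ge2c_1$. Over duration $c_1T$, the value of $x$ changes by at most $4\nu ac_1T+o(1)\le c_1$.

Thus any four consecutive windows before $\min\{k_*,K\}$ contain a stretch of duration at least $c_1T/2$ on which $V_k\ge v_0:=c_1^2/4$.

**Step 4: occupation times.** Fix such a stretch. Its duration is much larger than $a^{-1/2}$. So by (11), $\mathcal Lf$ has average $o(1)$ on it whenever $|f|\le C(1+|Y|)$. We apply this three times.

First, let $f_0(Y)$ be smooth and equal to $-|Y|$ for $|Y|\ge1$. Then $\mathcal Lf_0\ge1-C\mathbf 1\{|Y|\le1\}$. So $|Y|\le1$ on a constant fraction of the stretch.

Second, let $f_1(Y)$ be smooth and bounded, with $f_1'=e^{k_1Y}$ for $Y\le2$ and $f_1'=0$ for $Y\ge3$. Choose the constant $k_1$ so that $D+k_1v_0/2\ge1$ throughout the region. Then
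$$\mathcal Lf_1\ge c\,\mathbf 1\{|Y|\le1\}-C\,\mathbf 1\{2\le Y\le3\}.\tag{14}$$
So $Y\ge1$ on a constant fraction of the stretch.

Third, suppose $\delta\le3$ on the stretch. Let $u=(Y-1)(4-Y)$ and $f_2=u_+^4$. Since $u'^2=9-4u$, on $\{u>0\}$ we have
$$\mathcal Lf_2=u^2(6V_ku'^2+4Duu'-4V_ku)\ge u^2(54v_0-Cu)\ge-k_2f_2$$
for a constant $k_2$. For $X\in[0,\pi]$ put
$$f_3(X,Y)=f_1(Y)+k_3e^{32(k_2+1)X}f_2(Y).$$
By (10), $U\ge1/32$ wherever $f_2>0$. So $\mathcal L$ of the second summand is at least $k_3f_2$. For a large constant $k_3$, (14) gives $\mathcal Lf_3\ge c\,\mathbf 1\{|Y|\le1\}$.

The estimates for $f_1$ and $f_2$ used only $|D|\le C$ and $v_0\le V_k\le C$. Hence the same bound holds for $f_3(X-\pi,-Y)$ when $X\in[\pi,2\pi]$.

Let $\mathcal C=\{X:\operatorname{dist}(X,\pi\mathbb Z)\le\frac12\}$. Multiply the two pieces by a smooth cutoff in $X$ that vanishes near $\pi\mathbb Z$ and equals $1$ off $\mathcal C$, and extend periodically. The result $f_4$ is bounded, has three bounded derivatives, and satisfies
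$$\mathcal Lf_4\ge c\,\mathbf 1\{|Y|\le1\}-C\,\mathbf 1\{X\in\mathcal C\}.$$
So $X\in\mathcal C$ on a constant fraction of the stretch.

Together with Step 3, this gives an absolute constant $c_2\in(0,1]$ with the following property. In any interval of duration $t$ before $\min\{k_*,K\}$, the steps with $Y\ge1$ have total duration at least $c_2(t-4T)_+$. If $\delta\le3$ throughout the interval, the same holds for the steps with $X\in\mathcal C$.

**Step 5: no exit.** Fix $\nu=c_2/200$. Treating $t\le8T$ and $t>8T$ separately shows that
$$\frac{c_2}{32}(t-4T)_+-3\nu t\ge-24\nu T\ge-\frac1{4a}\qquad\text{for all }t\ge0.\tag{15}$$

Suppose $k=k_*\le K$. Single steps change $\rho_l$ and $\delta$ by $o(1)$. In each case below we start just after the last crossing of the indicated level.

- *$\rho_l>4$, level $3$.* Afterwards $\Omega'=0$, so (13) gives $\rho_{l,k}\le3+o(1)$.
- *$\rho_l<1$, level $2$.* Afterwards $\Omega'=1$. By (13), Step 4 and (15),
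$$\rho_{l,k}\ge2+a^2\big(c_2(t-4T)_+-3\nu t\big)-o(1)\ge2-o(1).$$
- *$\delta>5$, level $4$.* Afterwards $\chi=0$, so $U\le-\nu/16$. Equation (11) for $f=X$, together with (12), gives $\delta_k\le4+o(1)$.
- *$\delta<0$, level $3$.* Take a smooth nondecreasing $f_5(X)$ such that $f_5(X)-X$ is $\pi$-periodic, $f_5'\ge1$ on $\mathcal C$, and $f_5'=0$ where $\operatorname{dist}(X,\pi\mathbb Z)\ge1$. By (10), $\mathcal Lf_5\ge\frac1{32}\mathbf 1\{X\in\mathcal C\}$. Since $\psi=af_5(X)+O(a)$, equations (11), (12) and (15) give
$$\delta_k\ge3+a\Big(\frac{c_2}{32}(t-4T)_+-3\nu t\Big)-o(1)>2.$$

Each case is a contradiction. Hence $k_*>K$, and $\|\theta_k\|\ge\rho_1\ge1$ for all $k\le K$. ∎

## C The valley

**Proposition 8.** *Let $n\ge n_0$, $\eta\le2$, $M\ge n^{1/3}$, $M\tau\le n^{-1/7}$ and $\kappa\ge C/\tau$. There is a problem in $\mathcal P(n,\kappa)$, of dimension $O(\log(M\kappa))$, on which, with probability at least $0.99$, $\|\theta_k-\hat\theta\|\ge1/3$ for all*
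$$k\le\min\{c\kappa M^2\tau/\eta,\ \exp(n^{1/300})\}.$$

*Proof.* Rescale as in Appendix B, and let $\mu=1/\kappa$. Let $\nu\le1$ be an absolute constant fixed in Step 4, and define
$$\Delta=\sqrt{\mu/(\nu\tau)},\qquad v=\Delta/M.$$
The hypothesis on $\kappa$ lets us assume that $\Delta$ is below any given absolute constant. The iterate will move at speed about $v$.

Put $\delta=n^{-1/150}$, $\mathcal T=\delta^{10}\Delta^2/M$ and $\bar q=\mathcal T/\delta$. Here $o(\cdot)$ refers to $n\to\infty$. Since $M\tau\le\delta^{16}$ and $1/M\le\delta^{16}$,
$$\max\{\mu,\tau\Delta^2,v^2\}\le\delta^6\mathcal T,\qquad \bar q=o(v),\qquad \sqrt{\bar q}\le\delta^{12}\Delta,\qquad\sqrt{\mathcal Tt}\le\delta^5(\Delta+vt).\tag{16}$$

**Step 1: construction.** For $\xi$ uniform on $[1,2]$ and $t\ge1$, we have $\mathbb E\cos(\xi t)\le0.96$. Hoeffding's inequality on a grid of spacing $1/200$ therefore yields $J=O(\log(1/v))$ frequencies $\xi_j\in[1,2]$ with
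$$\frac1J\sum_j\cos(\xi_jt)\le0.99\qquad\text{for }1\le t\le3/v.$$

Write $\theta=(z,y)\in\mathbb C^J\times\mathbb C$, with the real inner product. Consider the curve on the unit sphere
$$\Gamma(\phi)=\big(J^{-1/2}(e^{\mathrm i\xi_j\phi})_{j\le J},\,0\big).$$
It satisfies $\|\Gamma'\|\ge1$ and $\|\Gamma^{(l)}\|\le2^l$. For $|\phi-\phi'|\le3/v$ it also satisfies $\|\Gamma(\phi)-\Gamma(\phi')\|\ge c\min\{1,|\phi-\phi'|\}$.

Consider the cone of points whose direction $\theta/\|\theta\|$ is within a small constant distance of $\Gamma([-1/v,1/v])$. For such a point, let $\phi(\theta)$ maximize $\langle\theta,\Gamma(\phi)\rangle$ over $|\phi|\le1/v+1$, and let
$$q(\theta)=\tfrac12\big\|\theta/\|\theta\|-\Gamma(\phi(\theta))\big\|^2.$$

The separation property confines all maximizers to a short interval on which $\langle\theta,\Gamma''\rangle\le-\|\theta\|/2$. So the maximizer is unique, and it solves $\langle\theta,\Gamma'(\phi)\rangle=0$. By implicit differentiation, $\phi$ and $q$ have derivatives of orders one to three bounded by absolute constants on $\|\theta\|\ge\frac12$. Both are constant along rays, and
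$$\nabla\phi=-\frac{\Gamma'(\phi)}{\langle\theta,\Gamma''(\phi)\rangle},\qquad\|\nabla q\|^2=\frac{q(2-q)}{\|\theta\|^2}.$$
Since $\nabla q\in\operatorname{span}\{\theta,\Gamma(\phi)\}$, the vectors $\theta,\nabla\phi,\nabla q$ are mutually orthogonal.

Let $\Upsilon(q,\phi)\in[0,1]$ be a smooth cutoff with bounded derivatives. It equals $1$ when $|\phi|\le1/(2v)$ and $q$ is below a small constant. It vanishes near the boundary of the cone and outside it. With $\omega,\Omega$ as in Appendix B, define
$$R_n=\omega(\|\theta\|)\,\Upsilon\cdot(2-v\phi+q)+v\,\Omega(\|\theta\|-2),\qquad h=\omega(\|\theta\|)\,\Upsilon\cdot\frac{\langle y,e^{\mathrm i\phi}\rangle}{\|\theta\|},\qquad P=\frac\mu2\|\theta\|^2.$$
The derivative bounds hold. Since $R_n$ is nondecreasing along rays, Assumption 2 holds with $\hat\theta=0$. Start at $\theta_0=2\Gamma(0)$.

**Step 2: concentration.** Let $k_*$ be the first step at which one of the following fails:
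$$1\le\|\theta_k\|\le4,\qquad q_k\le\bar q,\qquad|\phi_k|\le\frac1{4v},\qquad\max_i\|\theta_k-\alpha_i^k\|\le\frac\Delta{\delta^2}.\tag{17}$$
Before $k_*$ we have $\|G_{k,i}\|\le C\min\{1,\Delta/\delta^2\}$ and $\|\nabla F(\theta_k)\|\le C(\sqrt{q_k}+v)$.

The radial part of the noise is much smaller. At every iterate $\theta$ before $k_*$,
$$\langle\theta,\nabla\ell_i(\theta)\rangle=O(v),\qquad|y|\le C\sqrt{\bar q},\qquad\|\nabla_z\ell_i(\theta)\|\le C\sqrt{\bar q}.$$
Hence $\langle\theta_k,G_{k,i}\rangle=-\langle\theta_k-\alpha_i^k,\nabla\ell_i(\alpha_i^k)\rangle+O(v)=O(\sqrt{\bar q})$. By (16),
$$|\langle\theta_k-\eta\nabla F(\theta_k),G_{k,i}\rangle|\le C\delta^{12}\Delta.\tag{18}$$

Let $K=\exp(n^{1/300})=\exp(\delta^{-1/2})$ and write $t=\eta(k-j)$. With probability $1-o(1)$, the following hold for all $j<k\le\min\{k_*,K\}$, with sums over steps $j,\dots,k-1$.

1. Every table entry at step $k$ is an iterate at most $m/\delta$ steps old.
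2. $\|\zeta_j\|^2\le\eta\mathcal T$. Also $|\sum\langle g,\zeta\rangle|\le\sqrt{\mathcal Tt}$ for each of $g=\nabla\phi$, $\theta/\|\theta\|$ and $\nabla q/\sqrt{\bar q}$.
3. $|\sum\langle\theta-\eta\nabla F,\zeta\rangle|\le\delta^{11}\Delta\sqrt{\tau t}$.
4. $\sum\|\zeta\|^2\ge\frac12\sum s-\delta$.

Item 1 is automatic for SVRG. For SAGA it fails at a given entry and step with probability at most $e^{-c/\delta}$.

Items 2 and 3 follow from Azuma–Hoeffding over the individual draws, stopped at $k_*$. In item 2 the squared increments sum to at most $C\tau t\Delta^2/\delta^4\le C\delta^2\mathcal Tt$, and $\mathbb E_j\|\zeta_j\|\le C\delta\sqrt{\eta\mathcal T}$. In item 3 we use (18). Each failure probability is at most $2e^{-c/\delta^2}$.

For item 4, (1) gives $\mathbb E_k\|\zeta_k\|^4\le\delta^2s_k$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
$$\mathbb E_k\exp(-\|\zeta_k\|^2/\delta^2)\le\exp(-s_k/(2\delta^2)).$$
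Markov's inequality for the resulting supermartingale gives failure probability at most $e^{-1/\delta}$.

The union bound costs a factor $O(nK^2)$, so the total failure probability is $o(1)$. We work on this event.

**Step 3: the iterate follows the valley.** We have $\|\theta_{j+1}-\theta_j\|^2\le C\eta^2q_j+C\eta\mathcal T$. Take $\eta_0$ small. Taylor's formula, orthogonality and (16) then give
$$\phi_k-\phi_j=\eta v\sum\|\nabla\phi\|^2+o(\Delta+vt),\qquad c\le\|\nabla\phi\|^2\le C,\tag{19}$$
$$\|\theta_k\|-\|\theta_j\|=-\eta v\sum\Omega'(\|\theta\|-2)+o(\Delta+vt),\tag{20}$$
$$q_k-q_j\le-\frac\eta{32}\sum q+\bar q\,(\sqrt{\delta t}+C\delta t).\tag{21}$$

Apply (21) from the last step with $q\le\bar q/2$ to get $q_k<\bar q$. Apply (20) from the last step with $\|\theta\|\le3$ to get $\|\theta_k\|\le3+o(1)$. By (19), $|\phi_k|\le1/(4v)$ as long as $\eta k\le c/v^2$.

The same estimates give $\|\theta_k-\theta_j\|\le C(\Delta+vt)$. By item 1, all table entries are within $C\Delta/\delta<\Delta/\delta^2$ of $\theta_k$.

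So, for $k\le K$ and $\eta k\le c/v^2$, the only condition in (17) that could fail is $\|\theta_k\|\ge1$.

**Step 4: the noise sustains the norm.** Consider $m$ consecutive steps before $\min\{k_*,K\}$ on which $\|\theta\|\le2$. By (20) the norm changes by $o(\Delta)$ during them. Also $\nabla_yh=e^{\mathrm i\phi}/\|\theta\|+o(\Delta)$.

By (19), two steps that are $\lfloor m/8\rfloor$ apart have values of $\phi$ differing by between $c\Delta$ and $C\Delta\le\pi$. Their values of $\nabla_yh$ therefore differ by at least $c\Delta$.

Apply Lemma 6 with $w=2\lfloor m/8\rfloor$, and pair each step in the first half of the window with the corresponding step in the second half. At least one step in each pair has $s_k\ge c\eta\tau\Delta^2$. Hence $\sum s\ge c_3M\tau\Delta^2$ over these $m$ steps, with $c_3\le1$ independent of $\nu$. Fix $\nu=c_3/32$.

When $1\le\|\theta\|\le2$ we have $\langle\nabla F,\theta\rangle=\mu\|\theta\|^2\le4\mu$. Therefore
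$$\|\theta_{j+1}\|^2\ge\|\theta_j\|^2-8\eta\mu+2\langle\theta_j-\eta\nabla F(\theta_j),\zeta_j\rangle+\|\zeta_j\|^2.$$
Suppose $\|\theta_k\|<1$, and sum this from just after the last step with $\|\theta\|\ge2$. Items 3 and 4, together with $M\tau=o(1)$, give
$$\|\theta_k\|^2\ge4-o(1)+\big(c_3/2-8\nu-o(1)\big)\tau\Delta^2t>1,$$
a contradiction. Since $1/v^2=\nu\kappa M^2\tau$, the proposition follows. ∎

## D Completing the proofs

**Proof of Theorem 1(b).** If $\eta>2$, the iterates diverge on $\ell_i=0$, $P=\theta^2/2$. So assume $\eta\le2$. Put
$$B=\frac{b+n/m}\eta=\frac1\tau+\frac nM.$$
The cost of $\theta_k$ is $B\eta k$. Also $\tau\ge1/B$ and $M\ge n/B$.

On the problem $\ell_i=0$, $P=\theta^2/(2\kappa)$, $\theta_0=1$, we have $\theta_k=(1-\eta/\kappa)^k$. This requires cost at least $\kappa B\Lambda/4$, which settles the case $B\ge\min\{c_0\kappa,n^{2/3}\}$, with $c_0$ a small constant.

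Otherwise $\tau\ge1/(c_0\kappa)$ and $M\ge n^{1/3}$. Every step costs at least $1$, and $N^*\le\exp(3n^{1/1000})$. So the exponential horizons of Propositions 7 and 8 will not be binding. Let $C_0$ be a large constant.

*Case $\tau M^{3/2}\ge C_0$.* Apply Proposition 7 with $a=\min\{(c\tau)^{1/3},n^{-1/7}\}$. We have
$$a^2M\ge\min\{(cC_0)^{2/3},n^{1/21}\}\ge C.$$
Also $Ca^{-3}\le\kappa$, because $c_0$ is small and $\kappa\ge\sqrt n$. With probability at least $0.99$, none of the first $\exp(n^{1/21})$ iterates is accurate.

*Case $\tau M^{3/2}<C_0$.* Then $n^{3/2}B^{-5/2}<C_0$, so $B\ge cn^{3/5}$. Also $M\tau\le C_0M^{-1/2}\le n^{-1/7}$. Proposition 8 forces cost at least $cB\kappa M^2\tau\ge c\kappa n^2/B^2$. The worse of the valley and the quadratic therefore requires cost at least
$$c\kappa\max\{B\Lambda,\ n^2/B^2\}\ge c\kappa\max\{n^{3/5}\Lambda,\ (n\Lambda)^{2/3}\}.$$
Here we used $(B\Lambda)^{2/3}(n^2/B^2)^{1/3}=(n\Lambda)^{2/3}$. The dimension is $O(\log\kappa)$, since $M\le(C_0/\tau)^{2/3}\le C\kappa$. ∎

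**Proof of Theorem 2(b).** Since $M\ge n\tau/2$, Proposition 7 applies with $a=n^{-1/5}$. ∎

**Proof of Corollary 3.** Normalize $\inf F=0$, and take $b=1$, $m=n$, $\eta=\tau_*$. Under the PL condition, (6) gives
$$\mathbb E\Psi_k\le\exp\big(-ck\min\{\eta/\kappa',1/n\}\big)F(\theta_0).$$
Smoothness gives $\|\nabla F\|^2\le2F$, and hence $F(\theta_k)\le2F(w_k)+\mathcal E_k\le CQ\Psi_k$. Since $Q\le n\le1/\varepsilon$, the upper bound follows.

For the lower bound, the two quadratics above handle $\eta>2$ and $B\ge cn^{3/5}$. Otherwise Proposition 7 applies with $a=n^{-1/5}$. That problem satisfies
$$\|\nabla F(\theta)\|\ge ca^3\|\theta\|,\qquad ca^3\|\theta\|^2\le F(\theta)\le Ca\|\theta\|^2.$$
So it satisfies the PL condition for every $\kappa'\ge Ca^{-5}=Cn$. For $\exp(n^{1/15})$ steps, its expected gap stays above $cn^{-3/5}>\varepsilon F(\theta_0)$. ∎

## E Binary classification and robust regression

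Here constants may depend on the model parameters, as in the proofs of [1], but not on $n$ or $p$. Let $\hat\theta$ minimize $R_n$ on $B(0,r)$, where $\|\theta^*\|\le r/3$. Let $L_R\ge\mu_0$ be the smoothness of the population loss, which is stationary at $\theta^*$.

The landscape results of [2], restated in [1, Theorem 1, Lemmas 1 and 3], give the following with high probability when $n\ge Cp\log n$, for a small enough constant $\epsilon_0\le r/6$.

- On $B(0,r)$, $\langle\nabla R(\theta),\theta-\theta^*\rangle\ge\mu_0\|\theta-\theta^*\|^2$.
- On $B(0,r)$, $\|\nabla R_n-\nabla R\|\le e:=\mu_0^2\epsilon_0/(8L_R)$.
- On $B(\theta^*,\epsilon_0)$, $\nabla^2R_n\succeq\frac12\mu_0I$.

The last item uses $\nabla^2R(\theta^*)\succeq\mu_0I$, which follows from the first. It also uses the Lipschitz continuity of $\nabla^2R$ and the uniform convergence of the Hessians.

Optimality gives $\langle\nabla R_n(\hat\theta),\hat\theta-\theta^*\rangle\le0$, and hence $\|\hat\theta-\theta^*\|\le e/\mu_0\le\epsilon_0/8$. So $\hat\theta$ is stationary and $\|\hat\theta\|\le r/2$.

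For $\theta\in B(0,r)$ with $d=\|\theta-\theta^*\|\ge\epsilon_0$,
$$\langle\nabla R_n(\theta),\theta-\hat\theta\rangle\ge\mu_0d^2-ed-(L_Rd+e)\frac e{\mu_0}\ge\frac{\mu_0}4\|\theta-\hat\theta\|^2.$$
For $d<\epsilon_0$ the same final bound follows from strong convexity.

Let $X=\max\{1/r,\max_i\|x_i\|\}$. The derivative assumptions of [1] give $\|\nabla^j\ell_i\|\le CX^j$ for $j=1,2,3$. In particular $L=CX^2$ is the smoothness bound.

Let $\varpi$ be smooth and convex, zero on $[0,\frac23]$, with $\varpi'(t)\ge t$ for $t\ge1$ and bounded second and third derivatives. Put $P(\theta)=9Lr^2\varpi(\|\theta\|/r)$. Then $\langle\nabla P(\theta),\theta-\hat\theta\rangle$ is nonnegative everywhere, and at least $2L\|\theta-\hat\theta\|^2$ outside $B(0,r)$.

Since $\langle\nabla R_n(\theta),\theta-\hat\theta\rangle\ge-L\|\theta-\hat\theta\|^2$ everywhere, $F=R_n+P$ satisfies the landscape inequality on all of $\mathbb R^p$ with constant $\mu_0/4$. Replacing each function $f(\theta)$ by $f(\theta/X)/C$ now gives Assumptions 1 and 2 with $\kappa=O(L/\mu_0)$.
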